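# Rounds versus samples in robust differentially private mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many private mean estimators see the data only through a few rounds of sums with added Gaussian noise. We study how many rounds such an estimator needs before its error under adversarial contamination stops growing polynomially with the dimension $d$. The answer depends sharply on the sample size $n$. Fix a zero-concentrated privacy budget $\rho\le1$ and a contamination level $0<\eta\le 1/200$. Let the clean data be elliptical, with known covariance and with mean in a known ball of radius $n$. If $n=d(\log d)^b$ for a large constant $b$, then $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for polylogarithmic error. If $n=d^{1+\epsilon}$ lies between this size and $d^2$, then $\Omega(1/\epsilon)$ rounds are necessary, and $O(\epsilon^{-2}+\log\log d)$ rounds suffice for error $O(\sqrt{\eta\log\log d})$. In particular, $O(\log\log d)$ rounds are achievable with $d^{1+o(1)}$ observations and, on whitened data, in almost linear time. The lower bounds allow arbitrary queries, unlimited computation and reuse of the data.

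## 1 Introduction

The private mean estimators that are simplest to run share one design. They choose a bounded function of one observation, release its sum over the sample with Gaussian noise, and use the answer to choose the next function. COINPRESS (Biswas et al., 2020), private gradient descent (Yu et al., 2024) and the mean updates of the balloon mean (Ramsay, 2026) all work this way. We call such procedures *noisy-sum estimators*. Each round costs a pass over the data or, under secure aggregation (Bonawitz et al., 2017), an exchange with the data holders.

For elliptical data with known covariance, Ramsay (2026) obtains a contamination error of $\sqrt{d\eta}$ from $O(\log n)$ iterations and a nearly linear sample size. That paper identifies a cluster of outliers along one direction as the source of the factor $\sqrt d$, and proposes private filtering as a remedy. This raises a question about the whole design. How many rounds does it take to remove that factor when the sample size is close to the minimum?

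The relevant quantity is the *surplus*
$$\kappa=n\sqrt\rho/d,$$
where $\rho$ is the privacy budget. For fixed $\rho$ and $\eta$, we prove the following bounds on the number of rounds needed for polylogarithmic error. Corollary 7 gives the exact ranges.

| Sample size | Rounds necessary | Rounds sufficient | Error attained |
|---|---|---|---|
| $d(\log d)^b$ | $\Omega(\log d/\log\log d)$ | $O(\log d/\log\log d)$ | $(\log d)^{O(1)}$ |
| $d^{1+\epsilon}$ | $\Omega(1/\epsilon)$ | $O(\epsilon^{-2}+\log\log d)$ | $O(\sqrt{\eta\log\log d})$ |

Taking $\epsilon=(\log\log d)^{-1/2}$ shows that a factor $d^{o(1)}$ more data reduces the number of rounds exponentially.

With so few observations, we cannot afford to publish a covariance matrix or a large subspace. Our estimator instead publishes a small pool of random vectors, called *probes*. It repeatedly multiplies them by the traceless part of the second-moment matrix of the surviving points. Before each multiplication, a quadratic filter deletes the points that would keep the probes long, so the probes contract by a power of $\kappa$. Once they have collapsed, an inequality for products of decreasing matrices shows that the variance is bounded outside a small public subspace. We then recurse inside that subspace.

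### 1.1 Related work

Lai et al. (2016) obtain error $O(\eta\sqrt{\log d})$ for spherical Gaussians by halving the dimension $\log_2 d$ times. We borrow their halving step for our last stage. The filter of Diakonikolas et al. (2016) has dimension-free error. Dong et al. (2019) and Diakonikolas et al. (2022) implement filtering in polylogarithmically many iterations, using random sketches.

Filtering the features $xx^\top$ goes back to the two 2016 papers, where it is used for covariance estimation and needs at least order $d^2$ observations. We filter only a thin slice of these features. Our probes are also related to the noisy power method (Hardt and Price, 2014) and to randomized range finding (Halko et al., 2011). Our histograms follow Karwa and Vadhan (2018).

Among private robust estimators, the filter of Liu et al. (2021) needs about $d^{3/2}$ observations. Hopkins et al. (2022) attain error $O(\sqrt\eta)$ with a nearly linear sample size, through a sum-of-squares exponential mechanism rather than sums. To our knowledge, no published noisy-sum estimator attains polylogarithmic error in $o(\log d/\log\log d)$ rounds.

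Dagan and Feldman (2020) prove lower bounds against one-round locally private learners and raise the problem of several rounds. Simchowitz et al. (2018) and Kacham and Woodruff (2023) show that adaptive linear measurements of a matrix gain information about a planted direction only geometrically. Our lower bound follows that plan, but must handle nonlinear functions of a reused sample. It bounds mutual information by Fisher information, as in Aras et al. (2019). The Fisher information of a single constrained message was studied by Barnes et al. (2020).

### 1.2 Contributions

- We give a private robust estimator that, for fixed $\rho$ and $\eta$, combines $O(\log\log d)$ rounds, $d^{1+o(1)}$ observations, almost linear time after whitening, and error $O(\sqrt{\eta\log\log d})$. It applies to elliptical laws with known covariance and needs no moments beyond the second (Theorem 5).
- We prove a lower bound relating rounds, sample size and error for every noisy-sum estimator. The hard instance is a Gaussian with one cluster of outliers (Theorem 6).
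- We determine the order of the number of rounds needed for polylogarithmic error at nearly linear sample size (Corollary 7).

## 2 Background

### 2.1 Problem

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $|x|_\Sigma=|\Sigma^{-1/2}x|$. The orthogonal projection onto a subspace $V$ is $P_V$. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$.

**Condition 1.**

(a) The clean points $X_1,\dots,X_n$ are independent copies of $\mu+\ell\,\Sigma^{1/2}U$. Here $U$ is uniform on the unit sphere, $\ell\ge0$ is independent of $U$, and $\mathbb E\ell^2=d$. The matrix $\Sigma\succ0$ is known, as is a point $\mu_0$ with $|\mu-\mu_0|_\Sigma\le n$.

(b) An adversary inspects the clean points and replaces at most $\eta n$ of them, producing $X_1',\dots,X_n'$. The bound $\eta$ is known.

After an affine change of variables, we take $\Sigma=I$ and $\mu_0=0$.

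### 2.2 Differential privacy and noisy sums

An algorithm is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for inputs differing in one point, the order-$\alpha$ Rényi divergence between its output laws is at most $\alpha\rho$ for all $\alpha>1$.

**Definition 2.** An *$M$-round noisy-sum estimator with budget $\rho$* has parameters $\rho_1,\dots,\rho_M>0$ with sum at most $\rho$. In round $m$ it uses the earlier releases and public randomness to choose a measurable map $\phi_m:\mathbb R^d\to\mathbb R^{p_m}$ with $|\phi_m|\le1$. It then releases
$$\sum_{i=1}^n\phi_m(X_i')+\mathcal N\big(0,(2/\rho_m)I\big).$$
Its output is any function of the releases and the public randomness. The dimensions $p_m$ and the computation are unrestricted.

Every such estimator is $\rho$-zCDP, by the Gaussian mechanism and composition (Bun and Steinke, 2016).

## 3 Algorithm description

Let $\delta\in(0,1/2)$ be the failure probability, and put $L=\lceil C_0\log(n/\delta)\rceil$ for a large constant $C_0$. The algorithm has a width parameter $K$. If $\eta<\kappa^{-2}$, we run it with $\eta=\kappa^{-2}$, which does not change the order of our error bounds.

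**First round.** For each coordinate, release a histogram with bins of width $20$ covering $[-n-10,n+10]$. Let $\tilde\mu_1$ be the vector of midpoints of the heaviest bins. Define the soft balloon
$$\psi(x)=\min\Big\{1,\big(2-|x-\tilde\mu_1|^2/(900d)\big)_+\Big\}.$$
The algorithm maintains a shrinking set $S$ of survivors, initially the indices with $\psi(X_i')>0$. For a function $z$ of one observation, write
$$\mathsf E_S z=\frac1n\sum_{i\in S}\psi(X_i')z(X_i'),\qquad \bar z_S=\frac{\mathsf E_Sz}{\mathsf E_S1},\qquad \operatorname{Cov}_S(z)=\mathsf E_S\big[(z-\bar z_S)(z-\bar z_S)^\top\big].$$
Deleting points can only decrease $\operatorname{Cov}_S(z)$ in the semidefinite order.

**Basic steps.** Each of the following takes one round. Several calls to Trim can share a round.

- **Trim**$(f,\tau)$ releases a histogram of $f$ over $S$ with bins of width $2\tau$. It deletes the points at which $f$ is more than $3\tau$ from the midpoint of the heaviest bin.
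- **Balloon**$(V)$, with $D=\dim V$, releases histograms over $S$ of the coordinates in an orthonormal basis of $V$, with bins of a large constant width. The midpoints of the heaviest bins define $c_V\in V$. It deletes the points with $|P_Vx-c_V|^2>C(D+\log(1/\eta))$, for a large $C$. For $V=\mathbb R^d$ we simply put $c_V=\tilde\mu_1$.
- **Mean**$(z)$ releases the numerator and denominator of $\bar z_S$ and returns their ratio.
- **Multiply**$(F)$, for a matrix $F$ of the form $\mathsf E_S[A(x)]$, replaces each unspent probe $g$ in the current pool by a noisy release of $Fg$.

A probe is *spent* when it is used for anything other than updating itself. It then leaves the pool.

**Algorithm 1: Filter$(z,N,\lambda)$.** Set $\lambda'=N$. While $\lambda'>\lambda$:

1. Put $q=\lceil4\log N/\log\lambda'\rceil$ and $t=N$. Draw a pool of $qL$ standard Gaussian probes in the space where $z$ takes values.
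2. Repeat $q$ times:
   - spend $L$ probes $g$ on Trim$(\langle z,g\rangle,|g|)$;
   - set $c=\text{Mean}(z)$;
   - call Multiply$(\mathsf E_S[(z-c)(z-c)^\top])$, and set $t\leftarrow L^2\lambda't$.
3. Set $\lambda'\leftarrow(\lambda')^{3/4}$.

**Algorithm 2: Shrink$(V,\Lambda)$,** with $D=\dim V$.

1. Call Filter$(P_Vx/L,D,\sqrt\Lambda)$ and set $c=\text{Mean}(P_Vx)$. Define
$$u(x)=P_Vx-c,\qquad s(x)=|u|^2/D,\qquad h(x)=uu^\top-sP_V .$$
2. Put $k=\lceil\Lambda^7\rceil$, $q=\lceil\log D/\log\Lambda\rceil$, $t=D$ and $W=\{0\}$. Draw a pool of $q(2k+L)$ probes from $\mathcal N(0,P_V)$.
3. Repeat $q$ times:
   - (a) Spend $k$ probes by adding their span to $W$. Apply $Q=P_{V\cap W^\perp}$ to the unspent probes.
   - (b) Spend $L$ probes $g$ on Trim$(\langle x,g\rangle,L|g|)$.
   - (c) Spend $k$ probes as the columns of a matrix $G$. Call Filter$\big(hG/(\Lambda^2\sqrt t),Dk,\Lambda\big)$.
   - (d) Call Multiply$(Q\,\mathsf E_S[h]\,Q)$, and set $t\leftarrow t/\Lambda$.
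4. Return $W$.

**Algorithm 3: the probe mean.**

1. Run the first round and set $V=\text{Shrink}(\mathbb R^d,K)$.
2. While $D=\dim V\ge1$, call Balloon$(V)$ and then update $V$:
   - If $D\ge L^{640}$, replace $V$ by Shrink$(V,D^{1/16})$.
   - Otherwise release $\mathsf E_S[(P_Vx-c_V)(P_Vx-c_V)^\top]$ as a $D\times D$ matrix and symmetrize it. Replace $V$ by the span of its top $\lfloor D/2\rfloor$ eigenvectors.
3. Output $\tilde\mu=\text{Mean}(x)$.

The *short version* has a parameter $\Lambda\in[L^{40},d]$. It runs the first round, calls Filter$(x/L,d,\sqrt\Lambda)$ and outputs Mean$(x)$. It does not use $\eta$.

**Clipping.** Histograms, and the matrix in Algorithm 3, are bounded by construction. In Mean, the feature is recentred at a public point and clipped to norm $K^4\sqrt d$. That point is $c_V$ for $P_Vx$, $c_V/L$ for $P_Vx/L$, and $0$ in step 3(c). In Multiply, an observation's contribution to each probe is clipped to norm $K^4\sqrt{dt}$. The budget is divided equally among the rounds, and among the releases within a round.

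## 4 Theory

The upper bounds concern the following high-dimensional regime, where $C_1$ is a large universal constant.

**Condition 3.** We have $0<\rho\le1$, $\eta\le1/200$, $\kappa\le d$ and $L^{40}\le K\le\kappa^{1/C_1}$.

**Proposition 4.** *Under Condition 3, both versions are noisy-sum estimators with budget $\rho$, and hence are $\rho$-zCDP. The probe mean uses*
$$O\big((\log d/\log K)^2+\log L\big)$$
*rounds, and the short version uses $O(\log d/\log\Lambda)$. On whitened data, both take $ndK^{O(1)}$ arithmetic operations.*

**Theorem 5.** *Under Conditions 1 and 3, each of the following holds with probability at least $1-\delta$.*

*(a) The short version satisfies $|\tilde\mu-\mu|_\Sigma\lesssim\sqrt{\eta\Lambda}+\kappa^{-1/2}$.*

*(b) The probe mean satisfies*
$$|\tilde\mu-\mu|_\Sigma\lesssim\sqrt{\eta\log\log(n/\delta)}+\sqrt{\frac{d}{n\sqrt\rho}} .$$

In this regime, part (b) replaces the factor $\sqrt d$ in the bound of Ramsay (2026) by $\sqrt{\log\log(n/\delta)}$. Its second term is no larger than the corresponding term there. The next theorem shows that few rounds are possible only with a large surplus.

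**Theorem 6.** *There is a universal $c_1>0$ with the following property. Let $d\ge3$, $0<\rho\le1$, $\kappa\ge1$, $0<\eta\le1/2$ and $\Delta\ge1$, and suppose*
$$1\le M\le\frac{c_1\log d}{\log(\kappa\Delta\eta^{-1}\log n)} .$$
*For every $M$-round noisy-sum estimator $\tilde\mu$ with budget $\rho$, there are a mean $\mu$ with $|\mu|\le8\Delta$ and an $\eta$-contamination of a sample from $\mathcal N(\mu,I)$ such that $\Pr(|\tilde\mu-\mu|>\Delta)\ge1/2$.*

**Corollary 7.** *Fix $\rho\in(0,1]$, $\eta\in(0,1/200]$ and $a\ge21$. Let $M^*$ be the least number of rounds in which a noisy-sum estimator with budget $\rho$ has error at most $(\log d)^a$, with probability at least $3/4$, whenever Condition 1 holds. There is a universal $b_0$ such that, for large $d$:*

*(i) If $n=\lfloor d(\log d)^b\rfloor$ with fixed $b\ge b_0$, then $M^*=\Theta(\log d/\log\log d)$.*

*(ii) If $n=\lfloor d^{1+\epsilon}\rfloor$ with $b_0\log\log d/\log d\le\epsilon\le1$, then $M^*=\Omega(1/\epsilon)$ and $M^*=O(\epsilon^{-2}+\log\log d)$. The upper bound is attained with error $O(\sqrt{\eta\log\log d})$, in time $nd^{1+O(\epsilon)}$ on whitened data.*

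*The implied constants may depend on $\rho,\eta,a,b$.*

*Proof.* For the lower bounds, take $\Delta=(\log d)^a$ in Theorem 6. For the upper bounds, take $\delta=1/4$. Use the short version with $K=\Lambda=L^{40}$ in (i), and the probe mean with $K=\kappa^{1/C_1}$ in (ii). ∎

## 5 Summary of results and future directions

At nearly linear sample size, a noisy-sum estimator needs almost $\log d$ rounds to resist a single cluster of outliers. With a factor $d^{o(1)}$ more data, $O(\log\log d)$ rounds suffice against arbitrary contamination.

The results have several limitations. We do not close the gap between $1/\epsilon$ and $1/\epsilon^2$, and we make no claim that the $\log\log d$ terms are necessary. The exponents in Condition 3 are large, so the estimator is not practical as it stands. The covariance must be known. Finally, the dependence $\sqrt\eta$ is not optimal for elliptical laws: without privacy or a limit on rounds, Novikov et al. (2023) attain $\eta\sqrt{\log(1/\eta)}$.

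## Appendix A Technical proofs

**Overview of proof strategy.** The error is small once the survivors have small covariance and few clean points have been deleted. Lemmas 8–10 control the clean sample and the basic steps. Lemma 11 converts contraction of the probes into a covariance bound. Lemma 12 shows that a filter fitted to $k$ probes also contracts the others. Lemmas 13 and 14 analyse Filter and Shrink. The lower bound is proved separately in Section A.6.

**Conventions.** Put $\xi_i=X_i-\mu$. An *inlier* is an uncorrupted index with $\psi(X_i)>0$. A call Trim$(f,\tau)$ is *admissible with target $a$* if $|f(X_i)-a|\le\tau$ for all but at most $dK^{10}$ inliers.

The constant $C_0$ is large compared with the constants $C$. Then $C_1$ is chosen so that every quantity written $K^{O(1)}$ is at most $\kappa^{1/4}$. Note that $d/n\le1/\kappa$.

We analyse the algorithm without clipping and check that no clipping level is exceeded. The clipped and unclipped runs then agree. The analysis uses at most $n^C$ events concerning the algorithm's randomness, each failing with probability at most $n^Ce^{-L}$. We say that these hold *with high probability* and assume them all, at a total cost of $\delta/2$.

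**Proof of Theorem 5.** Assume the event of Lemma 8. By induction along the run, Lemmas 13 and 14 show that every call to Trim is admissible. Hence Lemma 9 applies throughout.

For (a), the feature $x/L$ satisfies the hypotheses of Lemma 13 with $z_0=\mu/L$, by Lemma 8(d) with $A=0$ and Lemma 9(c). Therefore $\|\operatorname{Cov}_S(x)\|\le L^2\sqrt\Lambda\le\Lambda$.

For (b), whenever $V$ is replaced by $V'$, the quadratic form $\operatorname{Cov}_S(x)$ is at most $C$ on unit vectors of $V\cap(V')^\perp$. For Shrink, this is Lemma 14. For a halving step, the true matrix has trace at most $CD$ by Lemma 9(c), so its $(\lfloor D/2\rfloor+1)$-st eigenvalue is at most $2C$. The claim follows because the release has error at most $1$ in operator norm.

These bounds persist as $S$ shrinks. They cover $O(\log L)$ orthogonal subspaces that span $\mathbb R^d$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so the final set satisfies $\|\operatorname{Cov}_S(x)\|\lesssim\log L$.

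In either case, split $S$ into its inliers $S_g$ and its corrupted points $S_b$. Since $\mathsf E_S[x-\bar x_S]=0$,
$$(\mathsf E_{S_g}1)(\bar x_S-\mu)=\mathsf E_{S_g}[x-\mu]+\mathsf E_{S_b}[x-\bar x_S].$$
By Cauchy–Schwarz, the last term has norm at most $\sqrt{\eta\|\operatorname{Cov}_S(x)\|}$.

The first term on the right is $n^{-1}\sum_i\psi(X_i)\xi_i$ with at most $\alpha n$ nonzero terms removed, where $\alpha=3\eta+\kappa^{-3/4}$ by Lemma 9(a). By Lemma 8(b) and (c), its norm is
$$\lesssim\sqrt{d/n}+d^{-1/2}+\alpha^{2/3}\lesssim\sqrt\eta+\kappa^{-1/2}.$$
Finally, $\mathsf E_{S_g}1\ge0.95$ and $|\tilde\mu-\bar x_S|\le\kappa^{-1/2}$, by Lemma 9. ∎

### A.1 The clean sample

**Lemma 8.** *Let $\mathcal G=\{i:|\xi_i|\le63\sqrt d\}$. With probability at least $1-\delta/2$, the following hold.*

*(a) At least $0.98n$ indices have $|\xi_i|\le10\sqrt d$. For each coordinate $j$, at least $0.98n$ indices have $|\xi_{ij}|\le10$.*

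*(b) We have $n^{-1}\sum_{\mathcal G}\xi_i\xi_i^\top\preceq CI$. For all weights $w_i\in[0,1]$ supported on at most $\alpha n$ indices of $\mathcal G$, we have $|n^{-1}\sum w_i\xi_i|\lesssim\sqrt{d/n}+\alpha^{2/3}$.*

*(c) If each bin defining $\tilde\mu_1$ meets the corresponding interval $[\mu_j-10,\mu_j+10]$, then $|n^{-1}\sum_i\psi(X_i)\xi_i|\lesssim\sqrt{d/n}+d^{-1/2}$.*

*(d) For every vector $b$ and every traceless symmetric $A$ that differs from a multiple of $I$ by a matrix of rank at most $K^8$, at most $dK^{10}$ indices in $\mathcal G$ have $|\xi_i^\top A\xi_i+\langle b,\xi_i\rangle|>L(|A|+|b|)$.*

*(e) If $\eta>0$, then for every $V$ of dimension $1\le D\le K^8$, at most $2n\eta e^{-D}+dK^{10}$ indices in $\mathcal G$ have $|P_V\xi_i|^2>C(D+\log(1/\eta))$.*

*Proof.* Failure probabilities $e^{-\Omega(d)}$ are negligible, since $d\ge L^{40}$. Part (a) follows from the inequalities of Markov and Hoeffding.

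The vectors $\xi_i\mathbf 1\{i\in\mathcal G\}$ are symmetric and $O(1)$-subgaussian, because $\sqrt dU$ is. This gives the covariance bound in (b). A sum of $j$ of them has norm at most $C\sqrt{j(d+r)}$ with probability $1-e^{-r}$. Take $r=d+2j\log(en/j)$ and a union bound over subsets. Convexity extends the bound to weights in $[0,1]$, and $\alpha\sqrt{\log(e/\alpha)}\lesssim\alpha^{2/3}$.

In (c) there are at most $2^d$ possible values of $e=\tilde\mu_1-\mu$, each with $|e|\le20\sqrt d$. Fix one. Then $\psi(X_i)>0$ implies $i\in\mathcal G$, so $\psi(X_i)\xi_i$ is $O(1)$-subgaussian. Its sample mean is within $C\sqrt{d/n}$ of its expectation with probability $1-e^{-2d}$, which permits a union bound. For a unit vector $b$, symmetry of $\xi$ gives
$$\mathbb E[\psi(\mu+\xi)\langle\xi,b\rangle]=\tfrac12\mathbb E\big[(\psi(\mu+\xi)-\psi(\mu-\xi))\langle\xi,b\rangle\big]\le\frac{\mathbb E|\langle\xi,e\rangle\langle\xi,b\rangle|}{d}\le\frac{20}{\sqrt d}.$$

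For (d) and (e), consider the sets $\{|\xi|\le63\sqrt d,\ |\xi^\top A\xi+\langle b,\xi\rangle|>\tau\}$ with $A=\theta I+\sum_{j\le K^8}p_jq_j^\top$. Membership of a fixed point is decided by two quadratic inequalities in $O(dK^8)$ parameters. By Fact 1 of Appendix B, every such set of probability $p$ contains at most $2np+CdK^8L$ sample points.

In (d), write $U=g/|g|$ with $g$ standard Gaussian. The Hanson–Wright inequality and $\Pr(|g|^2<d/2)\le e^{-d/16}$ give $p\le1/n$. In (e), concentration on the sphere gives $p\le\eta e^{-D}$. ∎

### A.2 The basic steps

**Lemma 9.** *Assume the event of Lemma 8. With high probability, the following hold for as long as all calls to Trim are admissible.*

*(a) The hypothesis of Lemma 8(c) holds, and every inlier is in $\mathcal G$. At most $(2\eta+\kappa^{-3/4})n$ inliers are deleted, and at least $0.95n$ inliers with $\psi=1$ remain.*

*(b) After Trim$(f,\tau)$ with target $a$, we have $|f-a|\le5\tau$ on $S$.*

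*(c) For $V=\mathbb R^d$, and after Balloon$(V)$,*
$$|c_V-P_V\mu|^2\le CD,\qquad\mathsf E_S|P_Vx-c_V|^2\le CD,\qquad|P_Vx-c_V|^2\le CLD\ \text{ on }S.$$

*(d) Mean$(z)$ is within $\kappa^{-1/2}$ of $\bar z_S$ whenever $z$ respects its clipping level on $S$. The matrices released in Algorithm 3 have error at most $1$ in operator norm.*

*Proof.* There are $K^{O(1)}$ rounds, each with at most $d$ histograms of $O(n)$ bins. Hence every count has noise at most $K^{O(1)}\sqrt{d/\rho}<n/10$.

Suppose $0.9n$ values lie in $[a-\tau,a+\tau]$ and the bins have width $2\tau$. One bin meeting this interval holds at least $0.45n$ values, while a bin missing it holds at most $0.1n$. So the heaviest noisy bin meets the interval, and its midpoint is within $2\tau$ of $a$.

With Lemma 8(a), this proves the first sentence of (a). The rest follows by induction, using that $0.95n$ inliers remain. An admissible Trim satisfies (b) and deletes at most $dK^{10}$ inliers.

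In Balloon, Lemma 8(b) and Chebyshev's inequality supply an interval of constant length for each coordinate. Thus $|c_V-P_V\mu|^2\le CD$, and Lemma 8(e) bounds the number of deleted inliers. Successive dimensions $D$ are distinct, so all the steps together delete at most $2\eta n+dK^{O(1)}$ inliers. This proves (a).

In (c), the pointwise bound holds by construction, since $\log(1/\eta)\le L$. Inliers contribute $O(D)$ to the average, by Lemma 8(b). Corrupted points contribute $O(\eta(D+\log(1/\eta)))=O(D)$.

In (d), all features have dimension at most $dK^8$ and $\mathsf E_S1\ge0.95$. Both errors are therefore at most $K^{O(1)}d/(n\sqrt\rho)=K^{O(1)}/\kappa$. ∎

**Lemma 10.** *Condition on the data and on all past randomness except that of the unspent probes. The unspent probes of a pool are then independent $\mathcal N(0,\Gamma)$ vectors, for some $\Gamma$. If $\operatorname{tr}\Gamma\le t$, the following hold.*

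*(a) Multiply$(F)$, for symmetric $F$, replaces $\Gamma$ by $F\Gamma F+\Xi$, where $\Xi\succeq0$ and $\operatorname{tr}\Xi\le t/\kappa$.*

*(b) For fixed $y_1,\dots,y_n$, with high probability every probe satisfies $|g|^2\le5Lt$ and $\langle y_i,g\rangle^2\le2L\,y_i^\top\Gamma y_i$ for all $i$.*

*(c) For fixed $y_1,\dots,y_n$ and $L$ newly spent probes, with high probability every $y_i$ that satisfies $|\langle y_i,g\rangle|\le\sigma|g|$ for all $L$ probes has $y_i^\top\Gamma y_i\le80\sigma^2Lt$.*

*Proof.* No decision of the algorithm depends on an unspent probe. Each unspent probe is the same linear function of its own initial value and its own Gaussian noise. This proves the first claim and the form of the update in (a). The noise has variance $K^{O(1)}dt/(n^2\rho)$ in each of at most $dK^8$ coordinates, so $\operatorname{tr}\Xi\le K^{O(1)}t/\kappa^2$.

Part (b) consists of Gaussian tail bounds. For (c), one probe has $\langle y_i,g\rangle^2<y_i^\top\Gamma y_i/16$ with probability below $1/e$. Hence some probe violates this inequality, except with probability $e^{-L}$. Combine this with $|g|^2\le5Lt$. ∎

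### A.3 Two matrix lemmas

The matrices that multiply the probes change from step to step, and need not commute or be positive. The first lemma shows that their product still detects a large eigenvalue of the last one.

**Lemma 11.** *Let $V_1\supseteq\dots\supseteq V_q$ be subspaces, let $F_j$ be symmetric with range in $V_j$, and let $b_1,\dots,b_q\ge0$. Suppose $F_j\succeq-b_1I$ for all $j$, and*
$$x^\top F_jx\le x^\top F_{j-1}x+b_j|x|^2\qquad(x\in V_j,\ j\ge2).$$
*Then $\lambda_{\max}(F_q)\le\sum_jb_j+\|F_q\cdots F_1\|^{1/q}$.*

*Proof.* We may assume $\theta=\lambda_{\max}(F_q)-\sum_jb_j>0$. Put $\theta_j=\theta+b_1+\dots+b_j$. Let $x_q$ be a unit top eigenvector of $F_q$, and set $x_{j-1}=F_jx_j$.

We show by downward induction that $x_j\in V_j$ and $x_j^\top(F_j-\theta_jI)x_j\ge0$ for $j\ge1$. This holds for $j=q$. If it holds for some $j\ge2$, then $x_{j-1}\in V_j\subseteq V_{j-1}$, and
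$$x_{j-1}^\top(F_j-\theta_jI)x_{j-1}=\theta_j^2\,x_j^\top(F_j-\theta_jI)x_j+x_j^\top(F_j-\theta_jI)^2(F_j+\theta_jI)x_j\ge0,$$
because $F_j+\theta_jI\succeq0$. The hypothesis then gives the claim for $j-1$.

By Cauchy–Schwarz, $|x_{j-1}|\ge\theta_j|x_j|$ for every $j$. Hence $\|F_q\cdots F_1\|=\|F_1\cdots F_q\|\ge|x_0|\ge\theta^q$. ∎

The second lemma holds for all $y$ at once. This will allow the surviving set to depend on the spent probes.

**Lemma 12.** *Let $g\mapsto Z(g)$ be a linear map into matrices with $p$ columns. Let $g,g_1,\dots,g_k$ be independent $\mathcal N(0,\Gamma)$ vectors, with $k\ge16L$. Suppose $\Pr(\|Z(g)\|^2>R)\le1/12$, where $R>0$. Then, with probability at least $1-pe^{-L}$, every $y\in\mathbb R^p$ satisfies*
$$\mathbb E_g|Z(g)y|^2\le\frac4k\sum_{a=1}^k|Z(g_a)y|^2+\frac{32RL}{k}|y|^2 .$$

*Proof.* Let $B=\mathbb E\,Z(g)^\top Z(g)$ and $\gamma=16RL/k\le R$. Put
$$B_a=Z(g_a)^\top Z(g_a)\,\mathbf 1\{\|Z(g_a)\|^2\le R\}+\gamma I,\qquad \bar B=\mathbb EB_a .$$
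Since $Z(g)y$ is a centred Gaussian vector, $\mathbb E|Z(g)y|^4\le3(y^\top By)^2$. By Cauchy–Schwarz, the truncation removes at most half of $y^\top By$. Thus $\bar B\succeq B/2+\gamma I$.

The matrices $\bar B^{-1/2}B_a\bar B^{-1/2}$ have mean $I$ and norm at most $2R/\gamma$. By Fact 2, $k^{-1}\sum_aB_a\succeq\bar B/2$, except with probability $pe^{-k\gamma/(16R)}=pe^{-L}$. Dropping the indicators and rearranging gives the result. ∎

### A.4 Analysis of Filter and Shrink

**Lemma 13.** *Let $\lambda\ge L^{20}$ and $N\le2dK^7$. Suppose $z$ has dimension at most $N$, and lies within $\sqrt N$ of its public recentring point on $S$. Suppose there is a vector $z_0$, fixed before the call, such that for every $g$ all but $dK^{10}$ inliers satisfy $|\langle z-z_0,g\rangle|\le|g|$. Then Filter$(z,N,\lambda)$ makes only admissible calls to Trim, and with high probability it ends with*
$$\operatorname{Cov}_S(z)\preceq\lambda I,\qquad|\bar z_S-z_0|\le2\sqrt\lambda .$$

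*Proof.* Admissibility is immediate. We show that $\operatorname{Cov}_S(z)\preceq\lambda'I$ at the start of every pass through the outer loop. This is true for $\lambda'=N$.

Within a pass, we first show by induction that $\operatorname{tr}\Gamma\le t$. It holds initially. After the trimming in repetition $j$, Lemmas 9(b) and 10(c) give $(z-z_0)^\top\Gamma(z-z_0)\le CLt$ on $S$. By convexity, $\bar z_S$ satisfies the same bound. Since $|c-\bar z_S|\le1$,
$$(z-c)^\top\Gamma(z-c)\le CLt\quad\text{on }S .$$
Also $|z-c|\le3\sqrt N$ on $S$. By Lemma 10(b), each contribution to Multiply has norm at most $CL\sqrt{Nt}\le K^4\sqrt{dt}$, so nothing is clipped.

The multiplier $F_j=\mathsf E_S[(z-c)(z-c)^\top]$ satisfies $\operatorname{Cov}_S(z)\preceq F_j\preceq\operatorname{Cov}_S(z)+I$. The new trace is therefore at most
$$\|F_j\|\operatorname{tr}(F_j\Gamma)+t/\kappa\le(\lambda'+1)CLt+t/\kappa\le L^2\lambda't,$$
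which completes the inner induction.

Lemma 10(a) now gives $\|F_q\cdots F_1\|^2\le N(L^2\lambda')^q$. We have $0\preceq F_j\preceq F_{j-1}+I$ and $q\le L\le(\lambda')^{1/20}$. By Lemma 11,
$$\|\operatorname{Cov}_S(z)\|\le q+N^{1/(2q)}L\sqrt{\lambda'}\le L+(\lambda')^{1/8+1/20+1/2}\le(\lambda')^{3/4}.$$
This proves the covariance bound.

For the second bound, let $g$ be the unit vector along $\bar z_S-z_0$. By Lemma 9(a), the survivors with $\langle z-z_0,g\rangle\le1$ have $\mathsf E_S$-mass at least $1/2$. Hence $(|\bar z_S-z_0|-1)_+^2\le2\lambda$. ∎

**Lemma 14.** *Let $V=\mathbb R^d$ or $D=\dim V\le K^8$, and suppose $V$ satisfies the bounds of Lemma 9(c). Let $L^{40}\le\Lambda\le\min(K,D)$. Then Shrink$(V,\Lambda)$ returns $W\subseteq V$ with $\dim W\le\Lambda^8$. With high probability, its calls to Trim are admissible, and at the end $b^\top\operatorname{Cov}_S(x)b\le C$ for every unit $b\in V\cap W^\perp$.*

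*Proof.* The dimension bound holds because $qk\le2L\Lambda^7\le\Lambda^8$.

In step 1, Lemma 13 applies with $z_0=P_V\mu/L$, by Lemma 8(d) with $A=0$. Put $e=P_V\mu-c$. Using Lemma 9(c) and (d), from then on
$$\mathsf E_S[uu^\top]\preceq\Lambda I,\qquad|e|^2\le\Lambda,\qquad \mathsf E_Ss\le C,\qquad s\le CL\ \text{ on }S.\tag{1}$$
We show that each repetition of step 3 preserves the inequality $\operatorname{tr}\Gamma\le t$. By scaling, take $t=1$ at the start of the repetition.

*Step (a).* Apply Lemma 12 with $Z(g)=g^\top$ and $R=12$. For $y\in W^\perp$, the sum over the spent probes vanishes. So the covariance after projection, still written $\Gamma$, satisfies
$$\operatorname{tr}\Gamma\le1,\qquad\|\Gamma\|\le CL/k.\tag{2}$$

*Step (b).* These calls are admissible with targets $\langle\mu,g\rangle$, by Lemma 8(d). Lemmas 9(b) and 10(c) give $(x-\mu)^\top\Gamma(x-\mu)\le CL^3$ on the resulting set, which we call $S'$. By (1), $u^\top\Gamma u\le C\Lambda$ on $S'$. Lemma 10(b) then shows that every remaining probe satisfies
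$$|\langle u,g\rangle|\le C\sqrt{L\Lambda},\qquad|hg|\le\Lambda\sqrt D\qquad\text{on }S'.\tag{3}$$

*Step (c).* We check the hypotheses of Lemma 13 for $z=hG/\Lambda^2$ and $z_0=0$. By (3), $|z|^2\le Dk$ on $S'$. By (2) and Fact 3, $\|G\|\le C\sqrt L$.

Let $A$ be any matrix with $k$ columns in $V$. Then $\langle hG,A\rangle=u^\top Bu$, where
$$B=\tfrac12(AG^\top+GA^\top)-\frac{\operatorname{tr}(AG^\top)}{D}P_V,\qquad|B|\le C\sqrt L\,|A| .$$
The matrix $B$ is traceless. If $V=\mathbb R^d$, it differs from a multiple of $I$ by rank at most $2k$. Otherwise it has rank at most $K^8$. So Lemma 8(d) applies. For an inlier, $u^\top Bu=\xi^\top B\xi+2\langle Be,\xi\rangle+e^\top Be$. Hence all but $dK^{10}$ inliers satisfy
$$|u^\top Bu|\le(L+2L\sqrt\Lambda+\Lambda)|B|\le\Lambda^2|A| .$$
Lemma 13 therefore applies. Writing $H=\mathsf E_Sh$ for the resulting set $S\subseteq S'$, we obtain
$$|HG|^2\le4\Lambda^5.\tag{4}$$

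*From the spent probes to the unspent ones.* The matrix $H$ depends on $G$, so (4) alone does not bound $\operatorname{tr}(H\Gamma H)$. Let $Z(g)$ be the matrix with columns
$$\sqrt{\psi(X_i')/n}\;h(X_i')\,g,\qquad i\in S'.$$
This linear map is determined before $G$ is spent. By (1),
$$\|Z(g)\|\le\sqrt\Lambda\,\max_{S'}|\langle u,g\rangle|+CL|g|,$$
so Lemma 12 applies with $R=\Lambda^3$. Take $y_i=\sqrt{\psi(X_i')/n}\,\mathbf 1\{i\in S\}$. Then $|y|\le1$ and $Z(g)y=Hg$ for every $g$. With (4),
$$\operatorname{tr}(H\Gamma H)=\mathbb E_g|Hg|^2\le\frac{16\Lambda^5+32\Lambda^3L}{k}\le\frac{17}{\Lambda^2}.$$

*Step (d).* By (3), nothing is clipped. Since $Q\Gamma Q=\Gamma$, the new trace is at most $17/\Lambda^2+1/\kappa\le1/\Lambda$, as required.

*Conclusion.* Let $S_j$, $Q_j$ and $F_j=Q_j\mathsf E_{S_j}[h]Q_j$ be the objects used in step (d) of repetition $j$. The final probe covariance dominates $(F_q\cdots F_1)(F_q\cdots F_1)^\top$ and has trace at most $D\Lambda^{-q}\le1$. Hence $\|F_q\cdots F_1\|\le1$.

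Put $\sigma_j=\mathsf E_{S_j}s$, so that $\mathsf E_{S_j}h=\mathsf E_{S_j}[uu^\top]-\sigma_jP_V$. Both $\sigma_j$ and $\mathsf E_{S_j}[uu^\top]$ are nonnegative and decrease with $j$. Lemma 11 applies to the ranges of the $Q_j$, with $b_1=\sigma_1$ and $b_j=\sigma_{j-1}-\sigma_j$. It gives $\lambda_{\max}(F_q)\le2\sigma_1+1$. By (1),
$$Q_q\operatorname{Cov}_{S_q}(x)\,Q_q\preceq Q_q\mathsf E_{S_q}[uu^\top]Q_q\preceq(3\sigma_1+1)I\preceq CI .\qquad∎$$

### A.5 Proof of Proposition 4

Whether an observation belongs to $S$ depends only on that observation and on public information. After clipping and rescaling, every round therefore has the form in Definition 2.

A pass of Filter takes $3q\le15\log N/\log\lambda'$ rounds. The values of $\log\lambda'$ decrease geometrically and exceed $\log\lambda$, so Filter takes $O(\log N/\log\lambda)$ rounds. It follows that Shrink takes $O((\log D/\log\Lambda)^2)$ rounds.

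In step 2 of Algorithm 3, each call to Shrink takes $O(1)$ rounds and reduces the dimension from $D$ to at most $\sqrt D$. There are $O(\log\log d)$ such calls, followed by $O(\log L)$ halving steps. These bounds hold on every input, so the budget can be divided in advance.

Each round computes $K^{O(1)}$ inner products per observation, in dimension $dK^{O(1)}$. The histograms and the remaining linear algebra also cost at most $ndK^{O(1)}$. ∎

### A.6 Proof of Theorem 6

The hypothesis implies that $d$ is large and that $M\le\log d\le\log n$. Let $v\sim\mathcal N(0,I/d)$ and $\mu=4\Delta v$. The observations are
$$X_i'=\zeta_iv+W_i,$$
with independent $W_i\sim\mathcal N(0,I)$ and independent labels $\zeta_i$. A label equals $4\Delta$ with probability $1-\eta/10$. Otherwise it takes the negative value that makes $\mathbb E\zeta_i=0$. Thus $|\zeta_i|\le\beta:=40\Delta/\eta$. The clean points are $\mu+W_i$.

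Fix the public randomness. After rescaling, round $m$ releases $Y_m=\sum_i\phi_m(X_i')+Z_m$, with $|\phi_m|\le\sqrt\rho$ and $Z_m\sim\mathcal N(0,I)$.

**Exposing a few observations.** To handle reuse of the data, we enlarge the transcript. Let $A\subseteq[n]$ with $|A|\le M$. Write $Z_m$ as a sum of independent Gaussian pieces: one piece $Z_{m,i}\sim\mathcal N(0,I/(2M))$ for each $i\in A$, and a remainder. Put
$$T_{m,i}=\phi_m(X_i')+Z_{m,i},\qquad Y^A_m=\big(Y_m,(T_{m,i})_{i\in A}\big).$$
The queries still depend only on the $Y_m$. Discarding the messages of one index gives the enlarged transcript for the smaller set. In terms of mutual information, define
$$J_m=\max_{|A|\le M-m}I(v;Y^A_{\le m}),\qquad J_0=0 .$$
Let $B=C(M^2+\log n+\beta^2)$, with $C$ large. We will prove
$$J_m+1\le\kappa^2B^{34}(J_{m-1}+1).\tag{5}$$

**Reduction to one observation.** Fix $A$ with $|A|\le M-m$, and let $p(y\mid v)$ be the density of $Y^A_{\le m}$. Apply the log-Sobolev inequality to $v\mapsto p(y\mid v)$ and integrate over $y$. The score of $(\zeta_i,X_i')$ with respect to $v$ is $\zeta_iW_i$, so
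$$I(v;Y^A_{\le m})\le\frac1{2d}\,\mathbb E\Big|\sum_i\mathbb E[\zeta_iW_i\mid v,Y^A_{\le m}]\Big|^2\le\frac{n^2}{2d}\max_i\mathbb E\big|\mathbb E[\zeta_iW_i\mid v,Y^{A\cup\{i\}}_{\le m}]\big|^2.\tag{6}$$
The second step uses the triangle inequality and Jensen's inequality.

Fix $i$. In the density of $Y^{A\cup\{i\}}_{\le m}$ given the observations, $X_i'$ appears only in the factors $\exp(-M|T_{r,i}-\phi_r(X_i')|^2)$. Given $v$ and this transcript, the law of $(\zeta_i,X_i')$ is therefore its law given $v$, tilted by $e^{\sqrt\rho\,\Psi(X_i')}$, where
$$\Psi(x)=\frac M{\sqrt\rho}\sum_{r\le m}\big(2\langle T_{r,i},\phi_r(x)\rangle-|\phi_r(x)|^2\big).$$
Consequently, the last conditional expectation in (6) equals $F(v)$, where
$$F=\nabla\log\Phi,\qquad\Phi(v)=\mathbb E_{\zeta,W}\,e^{\sqrt\rho\,\Psi(\zeta v+W)} .$$
The function $\Psi$ is bounded, so $\Phi$ is smooth and positive. Since $\mathbb E\zeta=0$, we have $F(0)=0$.

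The random function $\Psi$ is determined by $Y^{A\cup\{i\}}_{\le m-1}$ and $T_{m,i}$. Comparing $T_{m,i}$ with pure noise shows that it adds at most $M\rho$ to the information. Hence
$$I(v;\Psi)\le J_{m-1}+M.\tag{7}$$

**The derivatives of $F$.** For fixed $x$, the value $\Psi(x)$ is within $3M^2$ of a martingale with at most $M$ increments, each conditionally Gaussian with variance at most $2M$. So $\mathbb Ee^{4|\Psi(x)|}\le2e^{28M^2}$. Call $\Psi$ *good* if $\mathbb E_We^{4|\Psi(W)|}\le e^B$. By Markov's inequality, $\Psi$ is good with probability at least $1-n^{-10}$.

Fix a good $\Psi$ and a point $a\in\mathbb R^d$, and put $b=B+|a|^2$. A Gaussian change of measure and Cauchy–Schwarz give $\mathbb E_We^{2|\Psi(a+W)|}\le e^b$.

For $\theta\in[0,1]$, let $\pi_{a,\theta}$ be the standard Gaussian law tilted by $e^{\theta\Psi(a+\cdot)}$. Its density relative to the Gaussian has $L^1$ norm $1$ and $L^2$ norm at most $e^b$. By interpolation and Hölder's inequality, every function $f$ satisfies
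$$\mathbb E_{\pi_{a,\theta}}f^2\le e^2\|f\|_{L^{2b}}^2,$$
where the norms are taken under the standard Gaussian.

The exponential moment bound gives $\|\Psi(a+\cdot)\|_{L^{2b}}\le Cb$. If $f$ is a polynomial of degree at most $3$, hypercontractivity gives $\|f\|_{L^{2b}}\le(2b)^{3/2}\|f\|_{L^2}$. For such $f$,
$$\Big|\frac{d}{d\theta}\mathbb E_{\pi_{a,\theta}}f\Big|=\big|\operatorname{Cov}_{\pi_{a,\theta}}(\Psi(a+\cdot),f)\big|\le Cb^3\|f\|_{L^2}.$$

Let $\mathrm{He}_j$ be the Hermite tensor of order $j\in\{1,2,3\}$. Its contraction with a tensor of unit Frobenius norm has Gaussian mean zero and $L^2$ norm at most $\sqrt6$. Integrating over $\theta\in[0,\sqrt\rho]$ gives
$$|\mathbb E_{\pi_{a,\sqrt\rho}}\mathrm{He}_j|\le C\sqrt\rho\,b^3 .$$

Differentiating the Gaussian density shows that $\nabla^j\Phi(v)/\Phi(v)$ is a convex combination, over the two values of $\zeta$, of $\zeta^j\,\mathbb E_{\pi_{\zeta v,\sqrt\rho}}\mathrm{He}_j$. Its Frobenius norm is therefore at most $\sqrt\rho B^5(1+|v|)^6$. Each of the first three derivatives of $\log\Phi$ is a signed sum of at most six products of at most three such tensors. With $\omega=\sqrt\rho B^{16}$, we obtain
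$$|F(v)|,\ |\nabla F(v)|,\ |\nabla^2F(v)|\le\omega(1+|v|)^{18}.\tag{8}$$

**$F$ is small in almost every direction.** Let $v'\sim\mathcal N(0,I/d)$ be independent of $\Psi$. The Poincaré inequality and (8) give $\mathbb E|F(v')-\mathbb EF(v')|^2\le C\omega^2/d$.

The Laplacian of $F$ has norm at most $\sqrt d\,|\nabla^2F|$. Since $F(0)=0$, the heat equation gives
$$|\mathbb EF(v')|\le\frac1{2d}\int_0^1\sqrt d\;\mathbb E|\nabla^2F(\sqrt r\,v')|\,dr\le\frac{C\omega}{\sqrt d}.$$

Let $\tilde F$ be $F$ composed with the projection onto $\{|v|\le2\}$. Then $|\tilde F|$ is $C\omega$-Lipschitz, and the median of $|\tilde F(v')|$ is at most $C\omega/\sqrt d$. By Gaussian concentration,
$$\mathbb E\exp\big(d|\tilde F(v')|^2/(C\omega^2)\big)\le2 .$$
Fact 4 and (7) transfer this bound to the true $v$:
$$\mathbb E\big[|F(v)|^2\,\mathbf 1\{\Psi\text{ good},\,|v|\le2\}\big]\le\frac{C\omega^2}{d}(J_{m-1}+M+1).$$

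By (8), the event that $\Psi$ is good and $|v|>2$ contributes at most $C\omega^2/d$. Since $F(v)$ is a conditional expectation of $\zeta_iW_i$, the event that $\Psi$ is not good contributes at most
$$(\mathbb E|\zeta_iW_i|^4)^{1/2}n^{-5}\le C\beta^2dn^{-5}\le\omega^2/d,$$
where we used $\rho\ge d^2/n^2$. Substitution in (6) yields $J_m\le C\kappa^2B^{32}(J_{m-1}+M+1)$, which proves (5).

**Conclusion.** We have $B\le C(\Delta\eta^{-1}\log n)^2$. If $c_1$ is small enough, iterating (5) gives $I(v;Y_{\le M})\le\sqrt d$.

Every ball of radius $1/4$ has $\mathcal N(0,I/d)$-probability at most $e^{-d/2}$. By Fact 4, $\Pr(|\tilde\mu-\mu|\le\Delta)\le0.1$. This bound holds for every value of the public randomness, and hence on average. Since $\Pr(|v|>2)\le1/4$, some fixed $v$ with $|v|\le2$ has success probability at most $0.2$.

By Markov's inequality, more than $\eta n$ labels are negative with probability at most $0.1$. Let the adversary make no changes in that case. This is a valid $\eta$-contamination, and the success probability is at most $0.3$. ∎

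## Appendix B Useful existing results

We use standard subgaussian bounds, the Hanson–Wright inequality, and Lipschitz concentration for Gaussians and spheres, as in Vershynin (2018). We also use the following.

**Fact 1** (Goldberg and Jerrum, 1995; Boucheron et al., 2005). Suppose membership of each fixed point in a family of sets is decided by $O(1)$ polynomial inequalities of bounded degree in $r$ real parameters. Then the family has VC dimension $O(r)$. With probability $1-\delta$, every member of probability $p$ contains at most $2np+C(r\log n+\log(1/\delta))$ of $n$ independent sample points.

**Fact 2** (Tropp, 2012). Let $B_1,\dots,B_k$ be independent positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $R$. Then $\Pr(\lambda_{\min}(\sum_aB_a)\le k/2)\le pe^{-k/(8R)}$.

**Fact 3** (Chevet's inequality and Gaussian concentration). If $G$ has $k$ independent $\mathcal N(0,\Gamma)$ columns, then $\|G\|\lesssim\sqrt{\operatorname{tr}\Gamma}+\sqrt{(k+L)\|\Gamma\|}$ with probability at least $1-e^{-L}$.

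**Fact 4** (Donsker–Varadhan and Fano inequalities). Let $v'$ be a copy of $v$ independent of $Y$. Then $\mathbb Ef(v,Y)\le I(v;Y)+\log\mathbb Ee^{f(v',Y)}$. If $\Pr((v',Y)\in\mathcal E)\le e^{-r}$, then $\Pr((v,Y)\in\mathcal E)\le(I(v;Y)+\log2)/r$.

**Fact 5** (Gaussian inequalities; Gross, 1975). Under $\mathcal N(0,I/d)$, the log-Sobolev inequality is $\operatorname{Ent}f\le(2d)^{-1}\mathbb E[|\nabla f|^2/f]$ for smooth $f>0$. The Poincaré inequality is $\operatorname{Var}f\le d^{-1}\mathbb E|\nabla f|^2$. A polynomial of degree $j$ in Gaussian variables satisfies $\|f\|_{L^r}\le(r-1)^{j/2}\|f\|_{L^2}$ for $r\ge2$.

## References

- Aras, E., Lee, K.-Y., Pananjady, A., Courtade, T. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Barnes, L., Han, Y., Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
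- Biswas, S., Dong, Y., Kamath, G., Ullman, J. (2020). CoinPress: practical private mean and covariance estimation. *NeurIPS*.
- Bonawitz, K., et al. (2017). Practical secure aggregation for privacy-preserving machine learning. *CCS*.
- Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
- Bun, M., Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Dagan, Y., Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Diakonikolas, I., Kane, D., Pensia, A., Pittas, T. (2022). Streaming algorithms for high-dimensional robust statistics. *ICML*.
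- Dong, Y., Hopkins, S., Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.
- Goldberg, P., Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*.
- Halko, N., Martinsson, P.-G., Tropp, J. (2011). Finding structure with randomness. *SIAM Review*.
- Hardt, M., Price, E. (2014). The noisy power method: a meta algorithm with applications. *NeurIPS*.
- Hopkins, S., Kamath, G., Majid, M. (2022). Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. *STOC*.
- Kacham, P., Woodruff, D. (2023). Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*.
- Karwa, V., Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.
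- Lai, K., Rao, A., Vempala, S. (2016). Agnostic estimation of mean and covariance. *FOCS*.
- Liu, X., Kong, W., Kakade, S., Oh, S. (2021). Robust and differentially private mean estimation. *NeurIPS*.
- Novikov, G., Steurer, D., Tiegel, S. (2023). Robust mean estimation without moments for symmetric distributions. *NeurIPS*.
- Ramsay, K. (2026). Computationally tractable robust differentially private mean estimation. arXiv:2606.12654.
- Simchowitz, M., El Alaoui, A., Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yu, M., Ren, Z., Zhou, W.-X. (2024). Gaussian differentially private robust mean estimation and inference. *Bernoulli*.
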